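# Sharp activation gaps for a system of monotone variational inclusions with fixed-point constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alakoya, Uzor, Mewomo and Yao proved strong convergence of an inertial viscosity method for a finite split system of monotone inclusions constrained by the fixed points of a Lipschitz quasipseudocontraction. Their method evaluates every constraint at every iteration. Under the same hypotheses on the operators, we let each iteration use an arbitrary selection of boundedly many constraints, and we determine how long a constraint may be left out. If the viscosity weights $\alpha_n$ are nonincreasing, strong convergence to the same solution persists for gaps of order $O(\alpha_n^{-1/2})$ in a finite system, and of order $o(\alpha_n^{-1/2})$ in a countable one. Both orders are best possible for this method whenever $\alpha_{n+1}^{-1/2}-\alpha_n^{-1/2}\to0$. In particular, for such weights and any gap bound $M_n$ with $M_n^2\alpha_n\to\infty$, we construct a finite system in $\ell_2$ and an order of activation for which the iterates do not converge even weakly. For a finite system in finite dimensions, it suffices that the sum of the weights over a gap tends to zero.

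**MSC:** 47H05; 47H09; 47J25; 65K15

**Keywords:** System of monotone variational inclusions; Quasipseudocontraction; Viscosity method; Block-iterative method; Unbounded activation gaps

## 1 Introduction

A split problem imposes conditions both on a point $x$ of a real Hilbert space $H_1$ and on its image under a bounded linear operator $A:H_1\to H_2$. Censor and Elfving [10] considered membership in convex sets, and Moudafi [19] replaced the sets by monotone inclusions. Chang et al. [12] allowed several inclusions in each space. Alakoya, Uzor, Mewomo and Yao [1] added a fixed-point constraint, which gives the problem

$$
\text{find } x\in F(S)\ \text{ with }\ 0\in h_i(x)+B_i(x)\ \ (i\in\mathcal I),\qquad 0\in g_j(Ax)+D_j(Ax)\ \ (j\in\mathcal J). \tag{1.1}
$$

Here $B_i,D_j$ are maximal monotone, $h_i,g_j$ are inverse strongly monotone, and $S$ is a Lipschitz quasipseudocontraction with $I-S$ demiclosed at zero. Let $\Omega$ denote the solution set.

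For finite $\mathcal I$ and $\mathcal J$, the method of [1] is

$$
\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
u_n=U\big(w_n+\gamma_nA^*(T-I)Aw_n\big),\\
x_{n+1}=\alpha_nf(w_n)+\delta_nu_n+\xi_n\big(\beta_nw_n+(1-\beta_n)Vu_n\big).
\end{cases} \tag{1.2}
$$

The mappings $U$ and $T$ are the compositions of all the forward–backward operators in $H_1$ and $H_2$, respectively, and $V$ is an Ishikawa-type mapping built from $S$. The contraction $f$ supplies a viscosity term [18], and $\gamma_n$ is a self-adaptive step size of the kind introduced in [17]. Theorem 4.4 of [1] states that, if $\Omega\neq\emptyset$ and conditions (C1)–(C4) below hold, then $x_n$ converges strongly to the point $p=P_\Omega f(p)$.

**Remark 1.1.** One iteration of (1.2) evaluates every operator in the system. The theorem therefore does not cover visiting expensive constraints rarely, sampling constraints at random, or infinite systems.

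Related later work treats multiple output sets [22] and weaker assumptions on the single-valued operator [3]. Partial activation has been studied for general common fixed-point problems. Strong convergence of anchored iterations is known for cyclic orders (Bauschke [4]) and almost cyclic orders (Cegielski and Zalas [9]); see Hirstoaga [14] for countable families. The deterministic orders covered by the results of this type known to us bring each constraint back within a bounded number of steps.

Growing gaps appear, without an anchor, in the quasi-cyclic orders of Tseng and Bertsekas [21, 20]. With no restriction on the gaps, products of finitely many orthogonal projections converge weakly by the theorem of Amemiya and Ando [2]. Nonlinear versions are known under additional hypotheses [7, 8, 13].

This leads to the following question.

> *How fast may the gaps between two activations of a constraint grow if (1.2) is to remain strongly convergent for all data and all orders of activation?*

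Suppose that every constraint is used in each late interval $[n,n+M_n)$. Theorem 4.5 gives sufficient conditions on $M_n$, and Section 6 shows their sharpness. For $\alpha_n=1/(n+1)$ the answer is as follows.

| System | Strong convergence holds if | Convergence can fail if |
|---|---|---|
| countable | $M_n=o(\sqrt n)$ | $M_n\ge\varepsilon\sqrt n$, for any $\varepsilon>0$ |
| finite | $M_n=O(\sqrt n)$ | $M_n/\sqrt n\to\infty$, however slowly |
| finite, $\dim H_1<\infty$ | $M_n=o(n)$ | $M_n\ge\varepsilon n$, for any $\varepsilon>0$ |

The case $M_n=1$ of Theorem 4.5 is the theorem of [1].

The middle row is our main contribution. At that scale the usual estimates allow the iterates to travel a fixed positive distance between two activations, so the demiclosedness argument does not apply directly. We show instead that weak limits of such excursions can only move away from $p$, and that they cannot do so for a positive proportion of the time. The matching counterexample rests on a path of infinite length that moves away from $p$ and yet tends weakly to $p$.

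Section 2 collects known facts. Section 3 states the method, and Section 4 proves convergence. Section 5 gives two applications, Section 6 contains the counterexamples, and Section 7 concludes.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $F(W)$ for the fixed-point set of $W$, and $J_\lambda^B=(I+\lambda B)^{-1}$.

A mapping $h$ is *$\phi$-inverse strongly monotone* ($\phi$-ism) if $\langle hx-hy,x-y\rangle\ge\phi\|hx-hy\|^2$ for all $x,y$. A mapping $S$ with $F(S)\ne\emptyset$ is *quasinonexpansive* if $\|Sx-q\|\le\|x-q\|$, and *quasipseudocontractive* if $\langle Sx-q,x-q\rangle\le\|x-q\|^2$, for all $x$ and all $q\in F(S)$. The fixed-point set of a quasinonexpansive mapping is closed and convex. We call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

**Lemma 2.1** ([5]). *Let $B$ be maximal monotone, let $h$ be $\phi$-ism, and let $0<\lambda<2\phi$. Then $W=J_\lambda^B(I-\lambda h)$ is nonexpansive, $I-W$ is demiclosed at zero, and $F(W)=(h+B)^{-1}(0)$. There is $c_0>0$, depending only on $\lambda/\phi$, such that*

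$$
\|Wx-q\|^2\le\|x-q\|^2-c_0\|Wx-x\|^2\qquad(q\in F(W)).
$$

**Lemma 2.2** ([11]). *Let $S$ be a $K$-Lipschitz quasipseudocontraction, $K\ge1$, with $I-S$ demiclosed at zero. Let $0<\eta<\mu<1/(1+\sqrt{1+K^2})$ and put*

$$
V=(1-\eta)I+\eta S\big((1-\mu)I+\mu S\big).
$$

*Then $V$ is quasinonexpansive, $F(V)=F(S)$, and $I-V$ is demiclosed at zero.*

**Lemma 2.3** ([5]). *Every monotone subset of $H\times H$ is contained in the graph of a maximal monotone operator $B$. The resolvent $J=(I+B)^{-1}$ is defined on all of $H$ and is firmly nonexpansive; equivalently, $I-J$ is $1$-ism.*

## 3 Proposed method

We make the following standing assumptions.

1. $H_1,H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is bounded and linear, and $f:H_1\to H_1$ is a contraction with constant $\rho\in[0,1)$.
2. $\mathcal I$ and $\mathcal J$ are finite or countable. The operators $B_i,D_j$ are maximal monotone, and $h_i,g_j$ are $\phi$-ism for a common $\phi>0$.
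3. $S:H_1\to H_1$ is as in Lemma 2.2.
4. $\Omega\ne\emptyset$.

The *constraints* are the closed convex sets $(h_i+B_i)^{-1}(0)$, $A^{-1}((g_j+D_j)^{-1}(0))$ and $F(S)$. We list them as $\{C_l\}_{l\in\mathcal L}$, so that $\Omega=\bigcap_lC_l$. Let $p$ be the unique fixed point of $P_\Omega\circ f$.

A *control* is a sequence of sets $\Lambda_n\subset\mathcal L$ with at most $N_0$ elements each, where $N_0$ is fixed. The constraints in $\Lambda_n$ are *active* at iteration $n$. We put $\Omega_n=\bigcap_{l\in\Lambda_n}C_l\supset\Omega$.

Let $U_n$ be the composition, in any order, of the active mappings $J_\lambda^{B_i}(I-\lambda h_i)$. Define $T_n$ likewise from the active mappings $J_\lambda^{D_j}(I-\lambda g_j)$. An empty composition is the identity. Put $V_n=V$ if $F(S)$ is active and $V_n=I$ otherwise.

The parameters and the control satisfy:

- **(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
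- **(C2)** $\beta_n,\delta_n,\xi_n$ lie in a compact subinterval of $(0,1)$, and $\alpha_n+\delta_n+\xi_n=1$.
- **(C3)** $\epsilon_n>0$ and $\epsilon_n/\alpha_n\to0$.
- **(C4)** $\theta>0$, $0<\lambda<2\phi$, $0<\underline\tau\le\tau_n\le\overline\tau<1$, and $\eta,\mu$ are as in Lemma 2.2.
- **(C5)** $M_n$ are positive integers, and each $l\in\mathcal L$ belongs to $\Lambda_n\cup\dots\cup\Lambda_{n+M_n-1}$ for all sufficiently large $n$, depending on $l$.

Conditions (C1)–(C4) are those of [1], where the identity in (C2) is used in the proofs.

**Algorithm 3.1.** Choose $x_0,x_1\in H_1$. For $n\ge1$:

*Step 1.* Choose $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

*Step 2.* Put $w_n'=w_n+\gamma_nA^*(T_n-I)Aw_n$, where $\gamma_n=0$ if $T_nAw_n=Aw_n$, and otherwise

$$
\gamma_n=\tau_n\frac{\|(T_n-I)Aw_n\|^2}{\|A^*(T_n-I)Aw_n\|^2}.
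$$

*Step 3.* Put $u_n=U_nw_n'$ and $v_n=\beta_nw_n+(1-\beta_n)V_nu_n$.

*Step 4.* Put $x_{n+1}=\alpha_nf(w_n)+\delta_nu_n+\xi_nv_n$.

**Remark 3.2.** For finite $\mathcal L$ and $\Lambda_n=\mathcal L$, this is (1.2). At the other extreme, an iteration may use a single constraint. The numbers $M_n$ are not inputs to the iteration.

Let $r_{n,T}^2$ be the sum of the squared displacements made by the successive factors of $T_n$ when $T_nAw_n$ is computed. Define $r_{n,U}^2$ in the same way for $U_nw_n'$.

**Lemma 3.3.** *The step sizes are well defined, and there is $c_1>0$ such that*

$$
\|w_n'-q\|^2\le\|w_n-q\|^2-c_1\big(r_{n,T}^2+\|w_n'-w_n\|^2\big)\qquad(n\ge1,\ q\in\Omega_n).
$$

*Proof.* Put $d=(T_n-I)Aw_n$. Every factor of $T_n$ fixes $Aq$, so Lemma 2.1 gives

$$
2\langle w_n-q,A^*d\rangle=\|T_nAw_n-Aq\|^2-\|Aw_n-Aq\|^2-\|d\|^2\le-c_0r_{n,T}^2-\|d\|^2.
$$

If $d=0$, then $r_{n,T}=0$ and $w_n'=w_n$. If $d\neq0$, then $A^*d\ne0$, $\gamma_n\ge\underline\tau/\|A\|^2$ and $\|w_n'-w_n\|^2=\tau_n\gamma_n\|d\|^2$. Hence

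$$
\|w_n'-q\|^2\le\|w_n-q\|^2-c_0\gamma_nr_{n,T}^2-(\tau_n^{-1}-1)\|w_n'-w_n\|^2.\qquad\square
$$

## 4 Convergence analysis

Throughout this section the standing assumptions and (C1)–(C5) hold. We consider three growth conditions on the gaps.

- **(G1)** $M_n\sum_{i=n}^{n+M_n-1}\alpha_i\to0$.
- **(G2)** $\mathcal L$ is finite, $\{\alpha_n\}$ is nonincreasing, and $\sup_nM_n^2\alpha_n<\infty$.
- **(G3)** $\mathcal L$ is finite, $\dim H_1<\infty$, and $\sum_{i=n}^{n+M_n-1}\alpha_i\to0$.

Put

$$
y_n=\frac{\delta_nu_n+\xi_nv_n}{1-\alpha_n},\qquad r_n^2=r_{n,T}^2+\|w_n'-w_n\|^2+r_{n,U}^2+\|V_nu_n-u_n\|^2.
$$

Thus $x_{n+1}=\alpha_nf(w_n)+(1-\alpha_n)y_n$. We will need the next estimate for all $q\in\Omega_n$, and not only for solutions.

**Lemma 4.1.** *There is $c>0$ such that*

$$
\|y_n-q\|^2\le\|w_n-q\|^2-cr_n^2\quad(q\in\Omega_n),\qquad\|y_n-w_n\|\le(N_0+2)r_n.
$$

*Moreover, if $n_j\to\infty$, $r_{n_j}\to0$, $x_{n_j}\rightharpoonup z$, and $l\in\Lambda_{n_j}$ for all $j$, then $z\in C_l$.*

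*Proof.* We have $y_n=\pi_1w_n+\pi_2u_n+\pi_3V_nu_n$, where the weights sum to one and are bounded away from zero by (C2). By Lemma 2.2,

$$
\|y_n-q\|^2\le\pi_1\|w_n-q\|^2+(\pi_2+\pi_3)\|u_n-q\|^2-\pi_2\pi_3\|V_nu_n-u_n\|^2.
$$

Lemma 2.1 gives $\|u_n-q\|^2\le\|w_n'-q\|^2-c_0r_{n,U}^2$. Together with Lemma 3.3, this proves the first inequality. The second is the triangle inequality.

The mapping associated with an active constraint is applied at a point within $(N_0+1)r_n$ of $w_n$ or of $Aw_n$, and it moves that point by at most $r_n$. Since $w_n-x_n\to0$ and $A$ is weakly continuous, the last assertion follows from demiclosedness. $\square$

Write $\Phi_n=\|x_n-p\|^2$ and

$$
\psi(x)=\max\{0,\langle f(p)-p,x-p\rangle\}.
$$

The function $\psi$ is weakly continuous. It vanishes on $\Omega$ because $p=P_\Omega f(p)$.

**Lemma 4.2.** *The number $R=\sup_n\|x_n-p\|$ is finite. There is $C>0$ such that, for all $n$ and all $q\in\Omega_n$ with $\|q-p\|\le R$,*

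$$
\|x_{n+1}-q\|^2\le\|x_n-q\|^2-cr_n^2+C\alpha_n, \tag{4.1}
$$

$$
\|x_{n+1}-x_n\|\le C(r_n+\alpha_n), \tag{4.2}
$$

$$
\Phi_{n+1}\le(1-(1-\rho)\alpha_n)\Phi_n+C\epsilon_n+2\alpha_n\psi(x_{n+1}). \tag{4.3}
$$

*Proof.* By Lemma 4.1,

$$
\|x_{n+1}-p-\alpha_n(f(p)-p)\|\le(1-(1-\rho)\alpha_n)\|w_n-p\|. \tag{4.4}
$$

Since $\|w_n-x_n\|\le\epsilon_n=O(\alpha_n)$, induction shows that $\{x_n\}$ is bounded. So are $\{w_n\}$, $\{y_n\}$ and $\{f(w_n)\}$, and hence $\|x_{n+1}-y_n\|=O(\alpha_n)$. Now (4.1) and (4.2) follow from Lemma 4.1. Finally, (4.3) follows from (4.4), the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, and $\|w_n-p\|^2\le\Phi_n+O(\epsilon_n)$. $\square$

Define the *loss* at iteration $n$ by

$$
e_n=\Phi_n-\Phi_{n+1}+C\alpha_n\ \ge\ cr_n^2. \tag{4.5}
$$

The next lemma describes stretches of the orbit with small total loss. It uses the observation that, near a limit point, only constraints containing that point can be active. This observation, and the comparison of norms of weak limit points, come from the study of unrestricted products [7, 13, 20].

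**Lemma 4.3.** *Let $s_j<t_j$ be integers with $s_j\to\infty$. Suppose that each constraint is active somewhere in $[s_j,t_j)$ for all large $j$, and that*

$$
\sum_{n=s_j}^{t_j-1}(\alpha_n+e_n)\to0,\qquad x_{s_j}\rightharpoonup z,\qquad x_{t_j}\rightharpoonup z',\qquad\max_{s_j\le n\le t_j}\psi(x_n)\to b.
$$

*Put $\ell_j=\sum_{n=s_j}^{t_j-1}\|x_{n+1}-x_n\|$.*

(i) *If $\ell_j\to0$, then $b=0$.*

(ii) *If $\mathcal L$ is finite and $\{\ell_j\}$ is bounded, then $\|z'-p\|\ge\|z-p\|$, and equality implies $b=0$.*

(iii) *If $\mathcal L$ is finite and $\dim H_1<\infty$, then $b=0$.*

*Proof.* By (4.2) and (4.5), $r_n$ and $\|x_{n+1}-x_n\|$ tend to zero uniformly on these intervals. The oscillation of $\Phi_n$ on $[s_j,t_j]$ also tends to zero.

To obtain $b=0$, it suffices to prove, along a subsequence of the indices $j$, that

$$
x_{n_j}\rightharpoonup z\quad\text{for every choice of }n_j\in[s_j,t_j]. \tag{4.6}
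$$

Indeed, choosing activation times gives $z\in\Omega$ by Lemma 4.1. Choosing maximizers of $\psi$ then gives $b=\psi(z)=0$. This proves (i).

(ii) Fix $\ell>\sup_j\ell_j$. Let $\Gamma_j:[0,\ell]\to H_1$ traverse the polygon $x_{s_j},\dots,x_{t_j}$ at unit speed and then remain constant. It reaches $x_n$ at time $t_{j,n}=\sum_{i=s_j}^{n-1}\|x_{i+1}-x_i\|$.

The curves are uniformly bounded and $1$-Lipschitz. After a diagonal extraction they converge weakly at every point to a $1$-Lipschitz curve $\Gamma$ from $z$ to $z'$. Furthermore,

$$
t_{j,n_j}\to t\quad\Longrightarrow\quad x_{n_j}\rightharpoonup\Gamma(t), \tag{4.7}
$$

and the same implication holds along subsequences.

Fix $t\in[0,\ell)$ and put $q=\Gamma(t)$, so that $\|q-p\|\le R$. We claim that there is $\varepsilon>0$ such that, for large $j$,

$$
q\in\Omega_n\quad\text{whenever }s_j\le n<t_j\text{ and }|t_{j,n}-t|\le\varepsilon.
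$$

Otherwise, since $\mathcal L$ is finite, one constraint not containing $q$ would be active along a subsequence of indices $n_j$ with $t_{j,n_j}\to t$. This contradicts (4.7) and Lemma 4.1.

Let $t<t'<\min\{t+\varepsilon,\ell\}$. Let $n_j\le n_j'$ be the last indices in $[s_j,t_j]$ with $t_{j,n_j}\le t$ and $t_{j,n_j'}\le t'$. The step lengths tend to zero, so $x_{n_j}\rightharpoonup\Gamma(t)$ and $x_{n_j'}\rightharpoonup\Gamma(t')$. For large $j$ the claim applies to all $n\in[n_j,n_j')$. Summing (4.1) gives

$$
\|x_{n_j'}-q\|^2-\|x_{n_j}-q\|^2\le o(1).
$$

Subtracting $\Phi_{n_j'}-\Phi_{n_j}=o(1)$ cancels the quadratic terms and leaves $\langle x_{n_j'}-x_{n_j},q-p\rangle\ge-o(1)$. In the limit, $\langle\Gamma(t')-\Gamma(t),\Gamma(t)-p\rangle\ge0$, that is,

$$
\|\Gamma(t')-p\|^2\ge\|\Gamma(t)-p\|^2+\|\Gamma(t')-\Gamma(t)\|^2. \tag{4.8}
$$

This holds for every $t<\ell$ and all $t'$ in a right neighborhood of $t$. The continuous function $\|\Gamma(\cdot)-p\|$ is therefore nondecreasing, and so $\|z'-p\|\ge\|z-p\|$.

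In the case of equality that function is constant. By (4.8), $\Gamma$ is then constant on a right neighborhood of every point. By continuity $\Gamma\equiv z$, and (4.7) gives (4.6).

(iii) Now $x_{s_j}\to z$. Choose a closed ball of positive radius around $z$ that misses every constraint not containing $z$. By compactness and Lemma 4.1, for large $j$ we have $z\in\Omega_n$ whenever $n\in[s_j,t_j)$ and $x_n$ lies in this ball. Induction with (4.1) shows that the iterates remain in the ball and that

$$
\max_{s_j\le n\le t_j}\|x_n-z\|^2\le\|x_{s_j}-z\|^2+C\sum_{n=s_j}^{t_j-1}\alpha_n\to0.
$$

Thus (4.6) holds. $\square$

The norm is not weakly continuous, so the increases in Lemma 4.3(ii) cannot simply be summed along the orbit. We use occupation measures instead, in the spirit of the Krylov–Bogolyubov argument and of Benaïm and Schreiber [6].

**Lemma 4.4.** *Assume (G1), (G2) or (G3). If $s_j<t_j$, $s_j\to\infty$ and $\sum_{n=s_j}^{t_j-1}\alpha_n\le2$, then*

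$$
\sum_{n=s_j}^{t_j-1}\alpha_n\psi(x_{n+1})\to0.
$$

*Proof.* Under (G2) we may enlarge $M_n$ and assume $M_n=\lceil D\alpha_n^{-1/2}\rceil$ with a constant $D\ge1$. In all cases define $n_1=1$ and $n_{k+1}=n_k+M_{n_k}$. For the window $W_k=[n_k,n_{k+1})$ put

$$
a_k=\sum_{n\in W_k}\alpha_n,\qquad E_k=\sum_{n\in W_k}e_n,\qquad b_k=\max_{n_k\le n\le n_{k+1}}\psi(x_n).
$$

As in the analysis of quasi-cyclic orders [20, 21], the Cauchy–Schwarz inequality bounds the length of a window. By (4.2) and (4.5),

$$
\sum_{n\in W_k}\|x_{n+1}-x_n\|\le C\Big(\sqrt{M_{n_k}E_k/c}+a_k\Big). \tag{4.9}
$$

Give $W_k$ the weight $\omega_k=a_k$ under (G1) or (G3), and $\omega_k=\alpha_{n_k}^{1/2}$ under (G2). In each case $\omega_k\to0$ and $a_k=O(\omega_k)$. Under (G1), $M_{n_k}\omega_k\to0$. Under (G2), the weights are nonincreasing, $M_{n_k}\omega_k\le D+1$, and $a_k\ge\omega_{k+1}^2/\omega_k\ge2\omega_{k+1}-\omega_k$. In that case, therefore,

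$$
\omega_k\le a_k+2(\omega_k-\omega_{k+1}). \tag{4.10}
$$

Let $\mathcal K_j$ be the set of $k$ for which $W_k$ meets $[s_j,t_j)$. Then $\min\mathcal K_j\to\infty$, and the sums $\sum_{\mathcal K_j}a_k$ are bounded. The sums $\sum_{\mathcal K_j}\omega_k$ are bounded as well, using (4.10) under (G2). So are the sums $\sum_{\mathcal K_j}E_k$, because (4.5) telescopes. It suffices to prove that $\sum_{\mathcal K_j}\omega_kb_k\to0$.

Let $X$ be the closed ball of radius $R$ about $p$ in the closed span of $p$ and the iterates. With the weak topology, $X$ is compact and metrizable. On the compact metrizable space

$$
Z=X\times X\times[0,\max_X\psi]\times[0,\infty],
$$

with coordinates $(z,z',b,e)$, let $\nu_j$ be the measure placing mass $\omega_k$ at

$$
(x_{n_k},\,x_{n_{k+1}},\,b_k,\,E_k/\omega_k)\qquad(k\in\mathcal K_j). \tag{4.11}
$$

These measures have bounded mass. It is enough to show that $\int b\,d\nu=0$ for every weak-star subsequential limit $\nu$.

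The integrals $\int e\,d\nu_j=\sum_{\mathcal K_j}E_k$ are bounded. By truncation and monotone convergence, $e<\infty$ holds $\nu$-almost everywhere. Every point of the support of $\nu$ is a limit of points (4.11) with $k\to\infty$. If its last coordinate is finite, then $E_k=O(\omega_k)\to0$ along that sequence, so Lemma 4.3 applies to the corresponding windows.

Under (G1), their lengths tend to zero by (4.9), and part (i) gives $b=0$. Under (G3), part (iii) gives $b=0$.

Under (G2), the lengths are bounded. Part (ii) shows that, $\nu$-almost everywhere,

$$
\|z'-p\|\ge\|z-p\|,\quad\text{with equality only if }b=0. \tag{4.12}
$$

For a continuous function $G$ on $X$, summation by parts and monotonicity of the weights give

$$
\Big|\sum_{k\in\mathcal K_j}\omega_k\big(G(x_{n_{k+1}})-G(x_{n_k})\big)\Big|\le2\|G\|_\infty\,\omega_{\min\mathcal K_j}\to0.
$$

Hence the first two marginals of $\nu$ coincide. The function $\|\cdot-p\|$ is bounded and lower semicontinuous on $X$, so it is integrable, and

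$$
\int\big(\|z'-p\|-\|z-p\|\big)\,d\nu=0.
$$

By (4.12), $b=0$ almost everywhere. $\square$

We can now prove the main result.

**Theorem 4.5.** *Let the standing assumptions and (C1)–(C5) hold, together with one of (G1), (G2), (G3). Then every sequence generated by Algorithm 3.1 converges strongly to the solution $p=P_\Omega f(p)$ of (1.1).*

*Proof.* Partition the positive integers into consecutive intervals $[s_j,s_{j+1})$ on each of which the sum of the $\alpha_n$ lies in $[1,2]$. By (C3) and Lemma 4.4,

$$
\Delta_j:=\sum_{n=s_j}^{s_{j+1}-1}\big(C\epsilon_n+2\alpha_n\psi(x_{n+1})\big)\to0.
$$

Iterating (4.3) gives

$$
\Phi_{s_{j+1}}\le\exp(-(1-\rho))\,\Phi_{s_j}+\Delta_j,\qquad\max_{s_j\le n\le s_{j+1}}\Phi_n\le\Phi_{s_j}+\Delta_j.
$$

The first inequality implies $\Phi_{s_j}\to0$, and the second then implies $\Phi_n\to0$. $\square$

**Remark 4.6.** Theorem 4.5 extends [1, Theorem 4.4] in the following ways.

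(i) Condition (G1) holds for bounded $M_n$ and every sequence satisfying (C1). The theorem of [1] and its cyclic and almost cyclic versions are therefore recovered without extra hypotheses.

(ii) The gaps may be unbounded and the system may be infinite. For nonincreasing $\alpha_n$, condition (G1) holds whenever $M_n=o(\alpha_n^{-1/2})$.

(iii) For finite systems, (G2) reaches the order $\alpha_n^{-1/2}$ itself. Example 6.2 shows that finiteness is essential at this order.

## 5 Applications

### 5.1 Rare evaluation of expensive constraints

In imaging problems the products with $A$ and $A^*$ often dominate the cost of an iteration.

**Corollary 5.1.** *Let the standing assumptions and (C2)–(C4) hold, with $\mathcal L$ finite and $\alpha_n=1/(n+1)$. Activate all constraints when $n$ is a perfect square, and any selection of them at other iterations. Then $x_n\to p$.*

*Proof.* Conditions (C5) and (G2) hold with $M_n=\lceil2\sqrt n\rceil+2$. $\square$

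In particular, $A$, $A^*$ and $S$ need to be used in only $\lfloor\sqrt n\rfloor$ of the first $n$ iterations.

### 5.2 Random sampling from a countable system

**Corollary 5.2.** *Let the standing assumptions and (C1)–(C4) hold, with $\alpha_n=O(n^{-s})$ for some $s>0$. At each iteration activate one constraint, drawn independently from a fixed distribution that gives each $l\in\mathcal L$ a probability $\pi_l>0$. Then $x_n\to p$ almost surely.*

*Proof.* Take $M_n=\lceil\log^2(n+1)\rceil$, which satisfies (G1). For each $l$, the series $\sum_n(1-\pi_l)^{M_n}$ converges. By the Borel–Cantelli lemma and countability of $\mathcal L$, (C5) holds almost surely. $\square$

Both corollaries apply to the systems of equilibrium and convex minimization problems that are reduced to (1.1) in [1, Section 5].

## 6 Examples showing sharpness

In all examples we take $H_1=H_2$, $A=I$, a constant mapping $f\equiv\bar u$, and

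$$
\theta_n=0,\quad\beta_n=\tfrac12,\quad\delta_n=\xi_n=\tfrac12(1-\alpha_n),\quad\lambda=1,\quad\phi=\tfrac34.
$$

There is one inclusion in $H_2$, with $g_1=D_1=0$, which we call the *void* constraint.

A firmly nonexpansive mapping $J$ is represented by the inclusion with $B=0$ and $h=\frac43(I-J)$. This $h$ is $\frac34$-ism. The iteration becomes

$$
x_{n+1}=\alpha_n\bar u+(1-\alpha_n)y_n,\qquad
y_n=\begin{cases}
x_n&\text{if only the void constraint is active},\\
Jx_n&\text{if only }J\text{ is active},\\
\frac34x_n+\frac14Vx_n&\text{if only }S\text{ is active}.
\end{cases} \tag{6.1}
$$

We always assume (C1). Write $\sigma_n=\alpha_n^{-1/2}$. Where indicated, we also assume

$$
\sigma_{n+1}-\sigma_n\to0. \tag{6.2}
$$

This holds, for instance, for $\alpha_n=(n+1)^{-s}$ with $0<s\le1$.

### 6.1 Conditions (G3) and (G1)

In the next two examples $S=I$. The constraint $F(S)$ and the void constraint are always active, which has no effect on the iterates.

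**Example 6.1.** Let $M_n$ be nondecreasing, and suppose that $\sum_{i=n}^{n+M_n-1}\alpha_i\not\to0$. Take $H_1=\mathbb R$, $\bar u=1$ and $J=0$, so that $\Omega=\{0\}$.

Choose infinitely many separated intervals $[n,n+M_n-2]$ on which the sums of the $\alpha_i$ are bounded below by a positive number. Activate $J$ exactly outside them. Then (C5) holds. Across each chosen interval, $x$ is replaced by $(1-a)x+a$ with $a$ bounded away from zero. Hence $x_n\not\to0$.

**Example 6.2.** Assume (6.2), and let $M_n\ge\varepsilon\sigma_n$ for some $\varepsilon>0$. Take $H_1=\mathbb R^2=\mathbb C$ and $\bar u=1$. Use the orthogonal projections onto the lines $\mathbb R\exp(2\pi\mathrm it)$ with $t$ dyadic. This system is countable, and $\Omega=\{0\}$.

From a large index onward, proceed in cycles. For a cycle starting at $n$, let $N$ be the power of two in $[\varepsilon\sigma_n/13,\,2\varepsilon\sigma_n/13)$. Activate the lines with $t=1/N,2/N,\dots,1$, and then the real axis $2N$ more times. By (6.2), $\alpha_i/\alpha_n\to1$ uniformly over two consecutive cycles, so (C5) holds.

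After the first cycle, each cycle starts at a real number $x$ and ends at a real number $(1-O(1/N))x+g$, where $g$ is the contribution of the anchor. The first $N$ iterations contribute at least $-(1+o(1))N\alpha_n$ to $g$. The remaining ones contribute $(2+o(1))N\alpha_n$.

Suppose that $x_n\to0$. Since $N\alpha_n$ is comparable to $1/N$, every late cycle would increase $x$ by at least $N\alpha_n/2$. These increments have infinite sum by (C1), a contradiction.

### 6.2 Condition (G2)

The proof of Lemma 4.3(ii) shows that a limit curve of finite length cannot return to $p$. We first construct a path of infinite length that returns weakly. Slow rotation through successive orthogonal directions, with widely separated scales, is familiar from the counterexamples to norm convergence of Hundal [15] and of Kopecká and Paszkiewicz [16]. Here we need an inequality involving both endpoints of every edge of a given color.

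**Lemma 6.3.** *In a separable Hilbert space $E$ there is a sequence $z_k\rightharpoonup0$ with $\|z_1\|\ge\frac14$, $\|z_k\|\le\frac12$ and $0<\|z_{k+1}-z_k\|<1$, whose edges $[z_k,z_{k+1}]$ can be colored with twelve colors so that*

$$
\big(1-\|z_{k+1}-z_k\|^2\big)\langle z_{k+1},q\rangle\ \ge\ \langle z_k,q\rangle\ \ge\ 0 \tag{6.3}
$$

*whenever $q$ is an endpoint of an edge having the color of $[z_k,z_{k+1}]$.*

*Proof.* **The path.** Let $o_0,o_1,\dots$ be orthonormal. Join each $o_i$ to $o_{i+1}$ by a quarter circle, and cut the resulting curve into consecutive arcs of angle $\pi/4$, numbered $s=0,1,\dots$. We build one *stage* of the path along each arc.

For stage $s$, put $L=2^{s+10}$ and let $b_0,\dots,b_L$ divide the arc equally, so that $\|b_i-b_{i-1}\|\le1/L$. Take a finite-dimensional space $E_s$ orthogonal to all $o_i$ and to the other spaces $E_{s'}$. Choose unit vectors $t_{i,c}\in E_s$, for $1\le i\le L$ and $c\in\mathbb Z/3\mathbb Z$, that are orthonormal for fixed $i$ and satisfy

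$$
\langle t_{i,c},t_{j,c'}\rangle=\frac1{3L}\cdot
\begin{cases}1&c-c'=1,\\0&c-c'=0,\\-1&c-c'=-1\end{cases}\qquad(j<i).
$$

Such vectors exist and are linearly independent, because the prescribed symmetric Gram matrix is strictly diagonally dominant. The property we need is

$$
\langle t_{i,c+1}-t_{i,c},\,t_{j,c'}\rangle=\frac1{3L}\qquad(j<i,\ c'\in\{c,c+1\}). \tag{6.4}
$$

Put $\varrho_i=L^{-2i}$ and $m_i=3L^{4i-2}$. *Level* $i$ of the stage consists of the points

$$
b_{i-1}+\frac l{m_i}(b_i-b_{i-1})+\varrho_i\,t_{i,\,l\bmod3}\qquad(0\le l<m_i).
$$

We call the last summand the transverse part and the rest the base part. List all levels of all stages in order, obtaining $\zeta_1,\zeta_2,\dots$. An edge belongs to the stage and level of its initial point, and receives the color $(s\bmod4,\ l\bmod3)$. Edges of the same color in different stages have mutually orthogonal endpoints.

**Estimates within a stage.** Let $d=\zeta_{k+1}-\zeta_k$ be an edge of level $i$ with color $(s\bmod 4,c)$. Let $q$ be an endpoint of an edge of that color in the same stage. Either $q$ lies in a level $j$ and has transverse part $\varrho_jt_{j,c'}$ with $c'\in\{c,c+1\}$, or $q$ is the first point of the next stage. The base part of $d$ has norm at most $1/(Lm_i)=L\varrho_i^2/3$.

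Suppose first that $d$ is not the last edge of its level. Then $\|d\|^2\le3\varrho_i^2$.

- If $j<i$, then $\varrho_j\ge L^2\varrho_i$, and (6.4) gives
$$\langle d,q\rangle\ge-\frac{L\varrho_i^2}3+\frac{\varrho_i\varrho_j}{3L}\ge0.$$
- In the other cases, the base part of $q$ is a convex combination of points $b_l$ with $l\ge i-1$. For these, $\langle b_i-b_{i-1},b_l\rangle\ge-L^{-2}$. The transverse parts contribute at least $-2\varrho_i^2$. Hence $\langle d,q\rangle\ge-\varrho_i^2/3-2\varrho_i^2\ge-3\varrho_i^2$.

For the last edge of a level, we use only that all transverse parts involved have norm at most $\varrho_1$. This gives $\|d\|^2\le3L\varrho_1^2$ and $\langle d,q\rangle\ge-3L\varrho_1^2$.

Set $\kappa_k=3L\varrho_1^2$ for last edges and $\kappa_k=3\varrho_i^2$ for the others. In every case,

$$
\|\zeta_{k+1}-\zeta_k\|^2\le\kappa_k,\qquad\langle\zeta_{k+1}-\zeta_k,q\rangle\ge-\kappa_k.
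$$

The sum of the $\kappa_k$ over a stage is at most $9/L+3/L^2\le10/L$. Thus $\sum_k\kappa_k<1/50$.

Any two endpoints in one stage have inner product at least $\cos(\pi/4)-\varrho_1^2>1/2$. Consequently,

$$
0\le\langle\zeta_k,q\rangle\le(1+2\kappa_k)\langle\zeta_{k+1},q\rangle. \tag{6.5}
$$

This also holds for edges of the same color in different stages, where both inner products vanish.

**Rescaling.** Put $z_k=\frac14\prod_{l<k}(1+4\kappa_l)\,\zeta_k$. Then $\|z_1\|\ge\frac14$, $\|z_k\|\le\frac12$, and

$$
\|z_{k+1}-z_k\|\le\tfrac12\sqrt{\kappa_k}+2\kappa_k\le\sqrt{\kappa_k}.
$$

Consecutive points differ because their transverse parts are independent. Since $(1-\kappa_k)(1+4\kappa_k)\ge1+2\kappa_k$, (6.5) implies (6.3). Finally, $z_k$ is bounded and is eventually orthogonal to each $o_i$ and each $E_s$, so $z_k\rightharpoonup0$. $\square$

**Theorem 6.4.** *Let $\{\alpha_n\}$ satisfy (C1) and (6.2), and let $M_n$ be positive integers with $M_n^2\alpha_n\to\infty$. There is a problem (1.1) in $H_1=H_2=\ell_2$ with $|\mathcal I|=15$ and $|\mathcal J|=1$ that satisfies the standing assumptions and has the following property. For suitable parameters satisfying (C2)–(C4), suitable starting points, and a control satisfying (C5) with one active constraint per iteration, the sequence generated by Algorithm 3.1 does not converge weakly.*

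*Proof.* The orbit will run through cycles near the unit sphere. In each cycle it acquires the component $z_1$, gains a little norm from the anchor, follows a long initial part of the path of Lemma 6.3, and is then turned by $S$ to a new starting direction.

Fix $K=200$, $\mu=1/300$ and $\eta=1/400$. Constants in $O(\cdot)$ below are absolute. We use a large absolute integer $P$, specified in Step 4, and an integer $d_1$ that is sufficiently large in terms of $P$. In particular, the first $d_1$ edges of the path are to contain all twelve colors.

**Step 1: the schedule.** The numbers

$$
\varpi(n)=\sup_{i\ge n}\max\{|\sigma_{i+1}-\sigma_i|,\ 1/\sigma_i,\ \sigma_i/M_i\}
$$

decrease to zero. Choose $n_1$ with $d_1^2\varpi(n_1)\le1$, and define recursively

$$
N_j=\lceil\sigma_{n_j}\rceil,\qquad n_{j+1}=n_j+\big((P+2)d_j+2\big)N_j.
$$

Put $d_{j+1}=d_j+1$ if $(d_j+1)^2\varpi(n_{j+1})\le1$, and $d_{j+1}=d_j$ otherwise. Then $d_j\to\infty$ and $d_j^2\varpi(n_j)\le1$.

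On $[n_j,n_{j+1}]$ the sequence $\sigma_n$ varies by at most $(P+4)N_j/d_j$. For large $d_1$ it follows that, for $n_j\le n\le n_{j+1}$,

$$
N_j\ge d_j^2,\quad\tfrac12N_j\le\sigma_n\le2N_j,\quad N_{j+1}\le2N_j,\quad M_n\ge\tfrac12d_j^2N_j\ge n_{j+2}-n_j. \tag{6.6}
$$

Cycle $j$ is the interval $[n_j,n_{j+1})$. A *block* consists of $N_j$ consecutive uses of one constraint. With mappings $J_1,\dots,J_{15}$ defined below, the cycle consists of:

1. a block of $J_{13}$;
2. a *rest* of $Pd_jN_j$ uses of the void constraint;
3. for $k=1,\dots,d_j$, a block of $J_{14}$ (for odd $k$) or $J_{15}$ (for even $k$), followed by a block of $J_c$, where $c\in\{1,\dots,12\}$ is the color of $[z_k,z_{k+1}]$;
4. a block of $S$.

Before $n_1$ we use only the void constraint. Every cycle uses every constraint, so (6.6) gives (C5).

The rest acts as $x\mapsto(1-a_j)x+a_j\bar u$, where $1-a_j$ is the product of the factors $1-\alpha_n$ over the rest. By (6.6),

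$$
\frac{Pd_j}{8N_j}\le a_j\le\frac{4Pd_j}{N_j}\le\frac{4P}{d_j}. \tag{6.7}
$$

Thus $a_j\to0$, and all $a_j$ are as small as we wish if $d_1$ is large.

**Step 2: the fifteen inclusions.** Let $H_1$ be the orthogonal sum of $E$ and a space with orthonormal basis $\{\mathbf e_{j,k}:j\ge1,\ 0\le k\le d_j\}$. For $z\in E$ with $\|z\|\le\frac12$, define the unit vector

$$
X_{j,k}(z)=z+\sqrt{1-\|z\|^2}\,\mathbf e_{j,k}.
$$

Put

$$
\bar u=\frac{3z_1}{\|z_1\|^2},\qquad Y_j=\frac{(1+a_j)X_{j,0}(z_1)-a_j\bar u}{1-a_j}.
$$

The rest maps $Y_j$ exactly to $(1+a_j)X_{j,0}(z_1)$. We have $\|\bar u\|\le12$ and $\langle\bar u,X_{j,0}(z_1)\rangle=3$, so

$$
(1-a_j)^2\|Y_j\|^2=(1+a_j)^2-6a_j(1+a_j)+a_j^2\|\bar u\|^2.
$$

For $a_j\le1/100$ it follows that $\frac12\le\|Y_j\|\le1$. Also, $Y_j$ is a combination of $z_1$ and $\mathbf e_{j,0}$ with positive coefficients.

Consider unit vectors $X,X'$ at an angle $\Theta\in(0,\pi/2]$. Let $\mathsf R$ be the rotation by $\pi/2$ in their plane, oriented from $X$ toward $X'$. A *turn* from $X$ to $X'$ in $N\ge2$ steps is the set

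$$
\{(y,-\tan(\Theta/N)\,\mathsf Ry):y\in\operatorname{cone}\{X,X'\}\}.
$$

It is monotone, since $\mathsf R$ is skew, and it contains $(0,0)$. If a maximal monotone graph contains this set, its resolvent $J$ satisfies

$$
J^N(tX)=t\cos^N(\Theta/N)X',\qquad\|J^N(tX)-tX'\|\le2t/N\qquad(t\ge0). \tag{6.8}
$$

Indeed, each of the $N$ steps rotates by $\Theta/N$ and multiplies the norm by $\cos(\Theta/N)$.

A union of turns is monotone provided that

$$
\langle\mathsf Ry,y'\rangle\ge0 \tag{6.9}
$$

whenever $y$ and $y'$ lie in the cones of different turns and $\mathsf R$ belongs to the turn of $y$. This follows by expanding the monotonicity inequality and using $\langle\mathsf Ry,y\rangle=0$.

For a color $c$, take the turns from $X=X_{j,k}(z_k)$ to $X'=X_{j,k}(z_{k+1})$ in $N_j$ steps, over all $j$ and all edges $k\le d_j$ of that color. Since $\|X-X'\|^2\le\frac43\|z_{k+1}-z_k\|^2$, we have $\cos\Theta\ge1-\|z_{k+1}-z_k\|^2$. Moreover,

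$$
\sin\Theta\;\mathsf RX=X'-\cos\Theta\,X,\qquad\sin\Theta\;\mathsf RX'=\cos\Theta\,X'-X.
$$

Different turns use different vectors $\mathbf e_{j,k}$, so only the components in $E$ contribute to (6.9). Therefore (6.3) implies (6.9). Let $J_c$ be the resolvent of a maximal monotone extension of this union.

For $J_{13}$, use in the same way the turns from $\mathbf e_{j,0}$ to $Y_j/\|Y_j\|$ in $N_j$ steps. The components of $\mathsf Ry$ and $y'$ in $E$ are nonnegative multiples of $z_1$, so (6.9) holds again.

The planes $\operatorname{span}\{\mathbf e_{j,k-1},\mathbf e_{j,k}\}$ with $k$ odd are mutually orthogonal. Let $J_{14}$ be the resolvent of the bounded skew operator that equals $-\tan(\pi/(2N_j))\mathsf R$ on each such plane and vanishes on their common orthogonal complement. Define $J_{15}$ likewise for even $k$. The corresponding block sends $tX_{j,k-1}(z_k)$ to within $2t/N_j$ of $tX_{j,k}(z_k)$.

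All fifteen mappings are firmly nonexpansive and fix $0$.

**Step 3: the form of $S$.** Let $Q_j$ be the orthogonal projection onto $\operatorname{span}\{\mathbf e_{j,d_j},\mathbf e_{j+1,0}\}$. These planes are mutually orthogonal. Let $\chi$ be $0$ on $[0,3/4]$, $1$ on $[4/5,1]$, and affine in between. For linear operators $L_j$ of norm at most $2$, to be chosen in Step 4, put

$$
S0=0,\qquad Sx=\sum_j\chi\big(\|Q_jx\|/\|x\|\big)L_jx\quad(x\ne0).
$$

At most one summand is nonzero at any point. Each summand is $82$-Lipschitz, because $\chi$ is $20$-Lipschitz and $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$. Hence $S$ is $200$-Lipschitz. Also,

$$
Sx=L_jx\quad\text{whenever }\|Q_jx\|\ge\tfrac45\|x\|, \tag{6.10}
$$

regardless of the other operators $L_i$. We may therefore choose the $L_j$ successively.

**Step 4: the orbit.** Choose $x_0=x_1$ so that $x_{n_1}=\|Y_1\|\mathbf e_{1,0}$. This is possible because the void iterations are invertible affine maps. We prove by induction that

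$$
\big\|x_{n_j}-\|Y_j\|\mathbf e_{j,0}\big\|\le C_1/N_j \tag{6.11}
$$

for an absolute constant $C_1$, which is identified below and does not depend on $P$.

During parts 1–3 of a cycle, $\|x_n\|$ and $\|y_n\|$ are at most $12$. Thus $\|x_{n+1}-y_n\|\le24\alpha_n\le96/N_j^2$. Compare the orbit with the successive targets

$$
Y_j,\quad(1+a_j)X_{j,0}(z_1),\quad(1+a_j)X_{j,1}(z_1),\quad(1+a_j)X_{j,1}(z_2),\quad\dots,\quad(1+a_j)Z_j,
$$

where $Z_j=X_{j,d_j}(z_{d_j+1})$. By nonexpansiveness and Step 2, each block increases the error by at most $100/N_j$. The rest does not increase it. Taking $P\ge16(C_1+300)$ and using (6.7), we find that all these errors are at most

$$
\frac{C_1+100(2d_j+1)}{N_j}\le\frac{a_j}2. \tag{6.12}
$$

In particular, the iterate $\bar x_j$ at the start of the $S$-block satisfies $\|\bar x_j\|\ge1$ and $\|\bar x_j-Z_j\|\le2a_j$.

Let $\Pi_j=\operatorname{span}\{\bar x_j,\mathbf e_{j+1,0}\}$. The vectors $Z_j$ and $\mathbf e_{j+1,0}$ are orthonormal, and $\|Q_jx\|\ge\frac{\sqrt3}2\|x\|$ on their span. Since $a_j$ is small,

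$$
\|Q_jx\|\ge0.85\|x\|\qquad(x\in\Pi_j). \tag{6.13}
$$

Identify $\Pi_j$ isometrically with $\mathbb C$, with the orientation chosen so that

$$
\|Y_{j+1}\|\mathbf e_{j+1,0}=\exp(\vartheta_j)\,\bar x_j,\qquad\operatorname{Re}\vartheta_j\le0<\operatorname{Im}\vartheta_j,\qquad|\vartheta_j|\le2.
$$

Here we used $\frac12\le\|Y_{j+1}\|\le1\le\|\bar x_j\|\le1+2a_j$ and the fact that the angle is close to $\pi/2$. Define

$$
L_j=\Big(1+\frac{4\vartheta_j}{\eta(1+\mu)N_j}\Big)P_{\Pi_j}. \tag{6.14}
$$

For large $d_1$ its norm is at most $2$.

As long as (6.10) applies at both points where $S$ is evaluated, (6.1) gives $y_n=G_jx_n$, where

$$
G_j=(1-\tfrac\eta4)I+\tfrac\eta4L_j\big((1-\mu)I+\mu L_j\big).
$$

This operator multiplies by $1+\vartheta_j/N_j+O(N_j^{-2})$ on $\Pi_j$ and by $1-\eta/4$ on $\Pi_j^\perp$. For $0\le l\le N_j$ we therefore have

$$
\|G_j^l\|\le2,\qquad G_j^l\bar x_j=\exp(l\vartheta_j/N_j)\bar x_j+O(1/N_j).
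$$

The anchor contributes $O(N_j^{-2})$ per iteration. Thus the $l$th iterate of the block is within $C_2/N_j$ of $\exp(l\vartheta_j/N_j)\bar x_j$, with $C_2$ absolute.

The latter point lies in $\Pi_j$ and has norm at least $\frac12$. The intermediate point $(1-\mu)x_n+\mu L_jx_n$ is also within $O(1/N_j)$ of it. By (6.13), both evaluation points satisfy the condition in (6.10) when $d_1$ is large. Induction on $l$ therefore justifies the estimate throughout the block.

Taking $l=N_j$ and using $N_{j+1}\le2N_j$ proves (6.11) for $j+1$, with $C_1=2C_2$.

**Step 5: verification.** The multiplier in (6.14) has real part at most $1$, so $\langle Sx,x\rangle\le\|x\|^2$. It is not real, so $F(S)=\{0\}$. Thus $S$ is quasipseudocontractive and $\Omega=\{0\}$.

To check demiclosedness, let $q_i\rightharpoonup q$ and $q_i-Sq_i\to0$. Each $Sq_i$ lies in some plane $\Pi_{j_i}$. If one plane occurs infinitely often, a subsequence of $\{q_i\}$ converges strongly, and $Sq=q$ by continuity. Otherwise $j_i\to\infty$. The vectors $\bar x_j$ and $\mathbf e_{j+1,0}$ are asymptotically orthonormal and weakly null, because $z_{d_j+1}\rightharpoonup0$ and $a_j\to0$. Hence $Sq_i\rightharpoonup0$ and $q=0$.

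All standing assumptions are therefore satisfied. By (6.11), $x_{n_j}\rightharpoonup0$. By (6.12), the iterates at the ends of the rests converge weakly to $z_1\ne0$. So $\{x_n\}$ does not converge weakly. $\square$

**Remark 6.5.** The construction also shows that the Amemiya–Ando theorem does not extend to finitely many firmly nonexpansive mappings with a common fixed point.

Omit the anchor and the rests, and put $Y_j=X_{j,0}(z_1)$. Choose large $d_j$ so that the points $z_{d_j+1}$ are mutually orthogonal. The turns from $Z_j$ to $\mathbf e_{j+1,0}$ then lie in orthogonal planes, so the resolvent of one more skew operator can replace $S$. Choose $N_j$ with $\sum_j(4d_j+4)/N_j<1/10$. The orbit of $\mathbf e_{1,0}$ passes within $1/10$ of every $\mathbf e_{j,0}$ and every $X_{j,0}(z_1)$. Since $\|z_1\|\ge\frac14$, it does not converge weakly. We make no claim about products of metric projections.

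## 7 Conclusion

The strong convergence theorem of [1] remains valid when most constraints are omitted from most iterations. For nonincreasing viscosity weights satisfying (6.2), the admissible gaps are of order $O(\alpha_n^{-1/2})$ for finite systems and $o(\alpha_n^{-1/2})$ for countable systems, and neither order can be enlarged. Finite systems in finite dimensions tolerate any gaps over which the sum of the weights tends to zero. The sharpness statements concern Algorithm 3.1 under worst-case data and control. They do not exclude longer gaps for particular orders of activation or for methods that store additional information, and we have not claimed a rate of convergence.
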